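# A Telescoping Proof of Asymptotic Normality for the Kalman Smoother in Adaptive A/B Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

When the arm means of an experiment follow an autoregression, Kalman smoothing improves the estimate of the time-averaged treatment effect. The main theorem of Shao, Wei and Wang (2026) gives the normal limit of this estimator and its variance. We prove the theorem from one exact identity: each smoothing error is a martingale difference plus a weighted telescoping term. The identity follows directly from the smoother recursions, and the only result we quote is the martingale central limit theorem. No Gaussian posterior, Riccati limit or spectral density is needed. The proof allows non-Gaussian sampling noise and adaptive allocation, which the original statement permits but the original argument does not treat. We also recover the efficiency comparison, give the optimal allocation in closed form, and examine how far the steady-state hypothesis can be weakened.

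## 1 INTRODUCTION

Treatment effects in online experiments often drift while the experiment runs. If the drift follows a known model, data from one period carry information about neighboring periods. Shao, Wei and Wang (2026), henceforth SWW, use this by averaging Kalman-smoothed arm means over time. Their Theorem 4.4 states that the resulting estimator is asymptotically normal. Under constant allocation, an arm with autoregressive coefficient $\beta$, innovation variance $q$ and sampling variance $r$ contributes

$$v=\left(\frac1r+\frac{(1-\beta)^2}{q}\right)^{-1}$$

to the limiting variance. Their efficiency and design results (Theorem 4.5) rest on this formula.

The argument of SWW is the only earlier one we know of. It obtains normality by treating the observations as Gaussian. For the variance it takes a constant allocation, passes from the finite-horizon smoother to the stationary two-sided smoother, and quotes the error spectrum of the latter from Wiener–Kolmogorov theory (see Whittle, 1963). A self-contained version of that route must derive the spectrum and justify the passage at both ends of the sample. Non-Gaussian noise then requires a separate limit theorem.

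Our route combines two classical ideas. The first is the adjoint form of the smoother (de Jong, 1989; Koopman, 1993). Equations (8)–(10) below are scalar cases of their formulas, which we rederive. The second is to write a summand as a martingale difference plus a telescoping term (Gordin, 1969), with the decomposition found by explicit algebra as in Phillips and Solo (1992). Handling slow adaptation by summation by parts is familiar from adaptive Monte Carlo (Andrieu and Moulines, 2006).

**Contributions.** First, we show that the finite-horizon smoothing error has an exact decomposition of this kind under every allocation rule, and that its martingale part contains no Kalman gain. This yields normality and the variance together. The complete proof is in Section 4.1. Second, we deduce the efficiency results and solve the fixed-point equation of SWW explicitly. Third, we examine a weaker reading of "steady state," under which the filter merely converges. The conclusion then survives for nonrandom designs and for Gaussian models, but can fail otherwise. The main proof does not depend on this last part.

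## 2 NOTATION AND ASSUMPTIONS

In period $t$, a batch of $n_t$ units is split between arms $d\in\{0,1\}$ in proportions $\pi_t(1)=\pi_t$ and $\pi_t(0)=1-\pi_t$. Write $\Pi=(\pi_t)$. The latent and observed arm means satisfy

$$\mu_t(d)=\beta_d\,\mu_{t-1}(d)+\eta_{d,t},\qquad \bar Y_{d,t}=\mu_t(d)+\varepsilon_{d,t}.\tag{1}$$

The parameters obey $|\beta_d|<1$, $q_d>0$ and $\sigma_d>0$, and we set $r_{d,t}=\sigma_d^2/(n_t\pi_t(d))$. Let $\mathcal F_t$ be generated by the data through period $t$. Let $\mathcal G_t$ be generated by these data and the latent states through period $t$.

**Target estimand.** The quantity to be estimated is $\bar\tau_T=T^{-1}\sum_{t=1}^T(\mu_t(1)-\mu_t(0))$.

**Assumption 2.1** (Allocation)**.** The variables $n_t\in(0,\infty)$ and $\pi_t\in[\underline\pi,1-\underline\pi]$ are $\mathcal F_{t-1}$-measurable, where $0<\underline\pi\le1/2$.

**Assumption 2.2** (States)**.** The initial states are square integrable. The pair $\boldsymbol\eta_t=(\eta_{0,t},\eta_{1,t})$ is independent of $\mathcal G_{t-1}$ and has independent $\mathcal N(0,q_d)$ coordinates.

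**Assumption 2.3** (Sampling noise)**.** Given $\mathcal G_{t-1}$ and $\boldsymbol\eta_t$, the errors $\varepsilon_{0,t},\varepsilon_{1,t}$ are independent and centered, with variances $r_{0,t},r_{1,t}$. For some $\delta>0$, $\sup_{d,t}\mathbb E|\varepsilon_{d,t}|^{2+\delta}<\infty$.

These are the assumptions of SWW for the AR(1) model, in which their estimator and variance formula are defined. We have made explicit the conditioning on the latent past that a state-space model entails. Independence of the arms is also used in their proof, and Section 5.1 shows that their formula requires it.

**Assumption 2.4** (Steady state)**.** For each arm,

$$\sum_{t\ge1}(r_{d,t+1}-r_{d,t})^2<\infty\quad\text{almost surely}.\tag{2}$$

SWW suppose that the filter reaches steady state. If its gains and variances are constant from some possibly random time on, then so is $r_{d,t}$, by (4) below. The sum in (2) then has finitely many nonzero terms. Condition (2) also holds for every constant design, whatever the initialization of the filter. Section 5 treats plug-in designs and filters that merely converge.

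## 3 ESTIMATORS

We omit the index $d$ when working with one arm. From any constants $\mu_{0|0}$ and $P_{0|0}\ge0$, the Kalman filter computes

$$\mu_{t|t-1}=\beta\mu_{t-1|t-1},\qquad P_{t|t-1}=\beta^2P_{t-1|t-1}+q,\qquad \nu_t=\bar Y_t-\mu_{t|t-1},\tag{3}$$

$$K_t=\frac{P_{t|t-1}}{P_{t|t-1}+r_t},\qquad \mu_{t|t}=\mu_{t|t-1}+K_t\nu_t,\qquad P_{t|t}=(1-K_t)P_{t|t-1}=r_tK_t.\tag{4}$$

The smoother (Rauch, Tung and Striebel, 1965) then computes, for $t=T-1,\dots,0$,

$$\mu_{t|T}=\mu_{t|t}+\frac{\beta P_{t|t}}{P_{t+1|t}}\big(\mu_{t+1|T}-\mu_{t+1|t}\big).\tag{5}$$

We use these recursions only as definitions and never interpret them as conditional expectations.

**Definition 3.1** (Naive and smoother estimators)**.**

$$\hat\tau_T^{\rm Naive}=\frac1T\sum_{t=1}^T(\bar Y_{1,t}-\bar Y_{0,t}),\qquad \hat\tau_T^{\rm Smooth}=\frac1T\sum_{t=1}^T(\mu_{1,t|T}-\mu_{0,t|T}).$$

## 4 STATISTICAL INFERENCE AND STUDY DESIGN

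### 4.1 Limit Distribution of the Smoother Estimator

Define

$$\frac1{v_{d,t}}=\frac1{r_{d,t}}+\frac{(1-\beta_d)^2}{q_d},\qquad V_{\rm Smooth}(\Pi)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T(v_{0,t}+v_{1,t}),\tag{6}$$

with the limit taken in probability. It exists whenever the $r_{d,t}$ converge almost surely, and in particular when the filter reaches steady state. If the limit $V$ is random, $\mathcal N(0,V)$ denotes the corresponding normal mixture.

**Theorem 4.1** (SWW, Theorem 4.4)**.** *Let Assumptions 2.1–2.4 hold, and let the limit in (6) exist. Then*

$$\sqrt T\big(\hat\tau_T^{\rm Smooth}-\bar\tau_T\big)\xrightarrow{d}\mathcal N\big(0,V_{\rm Smooth}(\Pi)\big).$$

*In particular, if $\pi_t\equiv\pi$ and $n_t\equiv n$, so that $r_{d,t}\equiv r_d(\pi)$, then*

$$V_{\rm Smooth}(\pi)=\sum_{d\in\{0,1\}}\frac{q_d\,r_d(\pi)}{q_d+r_d(\pi)(1-\beta_d)^2}.\tag{7}$$

*Proof.* Fix an arm and a horizon $T$. Put $b=1-\beta$ and $e_t=\mu_{t|T}-\mu_t$.

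**Step 1: The identity.** Let $\lambda_t=(\mu_{t|T}-\mu_{t|t-1})/P_{t|t-1}$ for $1\le t\le T$, and let $\lambda_{T+1}=0$. This definition and (5) give two expressions for the smoother:

$$\mu_{t|T}=\mu_{t|t-1}+P_{t|t-1}\lambda_t\quad(1\le t\le T),\qquad \mu_{t|T}=\mu_{t|t}+\beta P_{t|t}\lambda_{t+1}\quad(0\le t\le T).$$

Equating them and dividing by $P_{t|t-1}$ gives

$$\lambda_t=\frac{\nu_t}{P_{t|t-1}+r_t}+\beta(1-K_t)\lambda_{t+1}.\tag{8}$$

The first expression at $t$, minus $\beta$ times the second at $t-1$, gives

$$\mu_{t|T}-\beta\mu_{t-1|T}=q\lambda_t.\tag{9}$$

The second expression and (8) give

$$\bar Y_t-\mu_{t|T}=(1-K_t)\nu_t-\beta r_tK_t\lambda_{t+1}=r_t(\lambda_t-\beta\lambda_{t+1}).\tag{10}$$

By the model (1), equations (10) and (9) read

$$\frac{e_t}{r_t}=\frac{\varepsilon_t}{r_t}-\lambda_t+\beta\lambda_{t+1},\qquad b\,e_t=q\lambda_t-\eta_t-\beta(e_t-e_{t-1}).$$

Add $b/q$ times the second equation to the first. The left side becomes $e_t/v_t$, so

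$$\boxed{\,e_t=\zeta_t+v_t(g_t-g_{t-1})\,},\qquad \zeta_t=v_t\Big(\frac{\varepsilon_t}{r_t}-\frac{b\eta_t}{q}\Big),\qquad g_t=\beta\Big(\lambda_{t+1}-\frac{b\,e_t}{q}\Big).\tag{11}$$

**Step 2: The $g_t$ are bounded in $L^2$.** Since $0\le K_t\le1$ and $P_{t|t-1}\ge q$, equations (1), (4), (8) and (9) imply

$$\begin{aligned}
|\mu_t|&\le|\beta||\mu_{t-1}|+|\eta_t|,\\
|\mu_{t|t}|&\le|\beta||\mu_{t-1|t-1}|+|\bar Y_t|,\\
|\lambda_t|&\le|\beta||\lambda_{t+1}|+|\bar Y_t-\beta\mu_{t-1|t-1}|/q,\\
|\mu_{t|T}|&\le|\beta||\mu_{t-1|T}|+q|\lambda_t|.
\end{aligned}$$

The starting values are $\mu_0$, $\mu_{0|0}$, $\lambda_{T+1}=0$ and $\mu_{0|T}=\mu_{0|0}+\beta P_{0|0}\lambda_1$. Take $L^2$ norms and sum a geometric series in each line in turn. All four sequences, and hence $e_t$ and $g_t$, are bounded in $L^2$ uniformly in $t$ and $T$.

**Step 3: Summation.** The weights $v_t\le q/b^2$ and $v_t/r_t\le1$ are bounded and predictable. Thus $\zeta_t$ is a $\mathcal G_t$-martingale difference that does not depend on $T$ and has bounded $(2+\delta)$-th moments. Its conditional variance is

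$$v_t^2\Big(\frac1{r_t}+\frac{b^2}{q}\Big)=v_t.$$

The differences for the two arms are conditionally uncorrelated. The martingale central limit theorem (Lemma A.1) therefore gives

$$T^{-1/2}\sum_{t=1}^T(\zeta_{1,t}-\zeta_{0,t})\xrightarrow{d}\mathcal N\big(0,V_{\rm Smooth}(\Pi)\big).$$

It remains to show that $\sum_t(e_t-\zeta_t)=o_P(\sqrt T)$ in each arm. By (11),

$$\sum_{t=1}^T(e_t-\zeta_t)=v_Tg_T-v_1g_0-\sum_{t=1}^{T-1}(v_{t+1}-v_t)g_t.\tag{12}$$

For a constant design the last sum vanishes, and Step 2 finishes the proof.

In general, the two end terms and the terms with $t\le T^{1/4}$ have total $L^1$ norm $O(T^{1/4})$. Since $dv/dr=(v/r)^2\le1$, Cauchy–Schwarz and (2) bound the other terms by

$$\Big(\sum_{t>T^{1/4}}(r_{t+1}-r_t)^2\Big)^{1/2}\Big(\sum_{t\le T}g_t^2\Big)^{1/2}=o_P(1)\,O_P(\sqrt T).\qquad\square$$

### 4.2 Efficiency and Allocation

The variance of the naive estimator in SWW is $V_{\rm Naive}(\Pi)=\lim_T T^{-1}\sum_{t\le T}(r_{0,t}+r_{1,t})$. We compare designs with the same batch sizes for which the limiting variances exist and are finite. Put $k_d=\sigma_d^2(1-\beta_d)^2/q_d$. To *clip* a number is to replace it by the nearest point of $[\underline\pi,1-\underline\pi]$.

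**Corollary 4.2** (cf. SWW, Theorem 4.5)**.**

*(i) $V_{\rm Smooth}(\Pi)\le V_{\rm Naive}(\Pi)$, with equality only when $V_{\rm Naive}(\Pi)=0$.*

*(ii) $V_{\rm Naive}$ is minimized by clipping $\sigma_1/(\sigma_0+\sigma_1)$.*

*(iii) $V_{\rm Smooth}$ is minimized by clipping*

$$\pi_t^*=\frac{\sigma_1(n_t+k_0)-\sigma_0k_1}{n_t(\sigma_0+\sigma_1)}.\tag{13}$$

*In (ii) and (iii), the minimizer of each period's contribution is unique.*

*Proof.* Let $a=\min_d(1-\beta_d)^2/q_d>0$, so that $v_{d,t}\le r_{d,t}/(1+ar_{d,t})$. Jensen's inequality over the $2T$ pairs $(d,t)$ gives $V_{\rm Smooth}\le V_{\rm Naive}/(1+aV_{\rm Naive}/2)$. This proves (i).

Next, (6) can be written as

$$v_{1,t}+v_{0,t}=\frac{\sigma_1^2}{N_1}+\frac{\sigma_0^2}{N_0},\qquad N_d=n_t\pi_t(d)+k_d.$$

The derivative in $\pi_t$ has the sign of $\sigma_0N_1-\sigma_1N_0=n_t(\sigma_0+\sigma_1)(\pi_t-\pi_t^*)$. This proves (iii), and setting $k_0=k_1=0$ proves (ii). $\square$

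*Remark.* The temporal model is worth $k_d$ extra units per period in arm $d$, much as prior information is in Bayesian stratified sampling (Ericson, 1965). The fixed-point equation of SWW is $f_1\sigma_1/\pi_t=f_0\sigma_0/(1-\pi_t)$, where $f_d=n_t\pi_t(d)/N_d$. It reduces to the linear equation $\sigma_0N_1=\sigma_1N_0$, whose solution is (13). Their main simulation parameters give $\pi^*=0.4$. Changing $q_1$ from $0.015$ to $0.009$ gives $\pi^*<0$, so an interior fixed point need not exist.

## 5 EXTENSIONS AND DISCUSSION

### 5.1 Correlated Arms and Estimated Variances

**Correlated innovations.** Suppose that $\operatorname{Cov}(\eta_{0,t},\eta_{1,t})=\sigma_{10}$ and that the arms are still smoothed separately. Only the conditional variance in Step 3 changes. Theorem 4.1 holds with the summand in (6) replaced by

$$v_{0,t}+v_{1,t}-2\sigma_{10}\,v_{0,t}v_{1,t}\,\frac{(1-\beta_0)(1-\beta_1)}{q_0q_1}.$$

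Formula (7) therefore holds exactly when $\sigma_{10}=0$.

**Plug-in allocation.** Let $n_t\equiv n$, and substitute the pooled within-period variances $\hat\sigma^2_{d,t-1}$ into either clipped rule of Corollary 4.2. Suppose that these estimates are strongly consistent and that their degrees of freedom grow linearly almost surely. Suppose also that the within-period sums of squares $S_{d,t}$ have bounded $p$-th moments for some $p\in(1,2]$.

Then $\hat\sigma_{d,t}^2-\hat\sigma_{d,t-1}^2=O((1+S_{d,t})/t)$ almost surely. These increments are square summable, because $\sum_t(S_{d,t}/t)^p$ has finite mean. Under either rule, $r_{d,t}$ is a locally Lipschitz function of the estimates. Hence (2) holds and Theorem 4.1 applies.

**Plug-in filtering.** The filter may also be run with positive predictable values $\hat r_t$ that satisfy (2) and $\hat r_t-r_t\to0$ almost surely. Steps 1 and 2 hold with $\hat r_t$ and the corresponding $\hat v_t$. The conditional variance in Step 3 becomes $\hat v_t+(\hat v_t/\hat r_t)^2(r_t-\hat r_t)=v_t+o(1)$, so the limit is unchanged.

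### 5.2 Filters That Merely Converge

One could read "steady state" as asking only that the $r_{d,t}$ converge. The gains and variances then converge too, since the map $P_{t|t-1}\mapsto P_{t+1|t}$ is a $\beta^2$-contraction that depends continuously on $r_t$. The identity (11) handles this reading as well.

Call the model *Gaussian* if the sampling errors are conditionally normal and the period means are sufficient for the states. This is the setting used in the proof of SWW.

**Proposition 5.1.** *Let Assumptions 2.1–2.3 hold, and let each $r_{d,t}$ converge almost surely to a finite constant. If the design is nonrandom or the model is Gaussian, the conclusion of Theorem 4.1 holds without (2).*

**Proposition 5.2.** *There is an adaptive design with non-Gaussian noise that satisfies Assumptions 2.1–2.3 and $r_{d,t}\to1$, but for which $\sqrt T(\hat\tau_T^{\rm Smooth}-\bar\tau_T)$ is not tight.*

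Both are proved in Appendix B. When adaptivity and non-Gaussian noise occur together, some condition beyond convergence, such as (2), is therefore necessary.

## 6 CONCLUSION

The limit theorem of SWW follows by summing the identity (11). Its martingale term has conditional variance exactly $v_t$, and its other term telescopes. The same identity covers slowly adapting designs and locates the bias that a rapidly fluctuating design can create. We have not addressed the confidence sequences of SWW or the estimation of $\beta_d$ and $q_d$.

## References

C. Andrieu and É. Moulines. On the ergodicity properties of some adaptive MCMC algorithms. *Annals of Applied Probability*, 16:1462–1505, 2006.

P. de Jong. Smoothing and interpolation with the state-space model. *Journal of the American Statistical Association*, 84:1085–1088, 1989.

W. A. Ericson. Optimum stratified sampling using prior information. *Journal of the American Statistical Association*, 60:750–771, 1965.

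M. I. Gordin. The central limit theorem for stationary processes. *Soviet Mathematics Doklady*, 10:1174–1176, 1969.

P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

S. J. Koopman. Disturbance smoother for state space models. *Biometrika*, 80:117–126, 1993.

P. C. B. Phillips and V. Solo. Asymptotics for linear processes. *Annals of Statistics*, 20:971–1001, 1992.

H. E. Rauch, F. Tung, and C. T. Striebel. Maximum likelihood estimates of linear dynamic systems. *AIAA Journal*, 3:1445–1450, 1965.

J. Shao, W. Wei, and J. Wang. Adaptive A/B testing under nonstationary dynamics using state-space models. In *Proceedings of AISTATS*, PMLR 300, 2026.

P. Whittle. *Prediction and Regulation by Linear Least-Square Methods*. English Universities Press, 1963.

# Supplementary Materials

## A A STANDARD LEMMA

**Lemma A.1** (Martingale CLT; Hall and Heyde, 1980, Corollary 3.1)**.** *Let $(X_t,\mathcal G_t)$ be martingale differences with $\sup_t\mathbb E|X_t|^{2+\delta}<\infty$ for some $\delta>0$. Suppose that $T^{-1}\sum_{t\le T}\mathbb E[X_t^2\mid\mathcal G_{t-1}]$ converges in probability to a finite random variable $V$. Then $T^{-1/2}\sum_{t\le T}X_t$ converges in distribution to the law with characteristic function $u\mapsto\mathbb E e^{-u^2V/2}$.*

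The cited result assumes a conditional Lindeberg condition. It holds here because the Lindeberg sum has expectation $O(T^{-\delta/2})$.

## B PROOFS FOR SECTION 5.2

Steps 1 and 2 of Section 4.1, and the martingale limit in Step 3, do not use (2). We keep their notation.

### B.1 Proof of Proposition 5.1

*Proof.* Fix an arm. It suffices to show that $\sum_t(e_t-\zeta_t)=o_P(\sqrt T)$.

**Step 1: Reduction.** Let $v=\lim_t v_t$, $c_t=1-v/v_t$ and $A_T=\sum_{t\le T}r_tc_t^2$. If $v>0$ then $c_t\to0$. If $v=0$ then $c_t=1$ and $r_t\to0$. In both cases $A_T=o(T)$ almost surely. Multiplying (11) by $v/v_t$ and summing gives

$$\sum_{t=1}^T(e_t-\zeta_t)=v(g_T-g_0)-\sum_{t=1}^Tc_t\zeta_t+\sum_{t=1}^Tc_te_t.$$

The first term is $O_P(1)$. For any $\gamma>0$, the martingale $\sum_{t\le T}c_t\zeta_t\mathbf 1\{A_t\le\gamma T\}$ has variance at most $\gamma T$, because $A_t$ is predictable and $v_t\le r_t$. It equals $\sum_{t\le T} c_t\zeta_t$ with probability tending to one. The second term is therefore $o_P(\sqrt T)$.

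**Step 2: The third term.** Use vectors indexed by $1,\dots,T$, and let $u$ be the first coordinate vector. Let $R=\operatorname{diag}(r_t)$, and let $B$ be the bidiagonal matrix with $1$ on the diagonal and $-\beta$ just below it. Equations (9) and (10) say that $Be-\beta e_0u=q\lambda-\eta$ and $R^{-1}(\varepsilon-e)=B^\top\lambda$. Eliminating $\lambda$ gives

$$\Lambda e=s+\frac{\beta e_0}{q}u,\qquad \Lambda=R^{-1}+\frac{B^\top B}{q},\qquad s=R^{-1}\varepsilon-\frac{B^\top\eta}{q}.$$

We claim that $\mathbb E[ss^\top\mid R]=\Lambda$. For a nonrandom design this follows directly from Assumptions 2.2 and 2.3.

In the Gaussian model, condition on $\mathcal F_T$ and the initial states. The design is a function of past data, so by Bayes' rule the path $(\mu_1,\dots,\mu_T)$ has density proportional to $e^{-Q(x)}$, where

$$Q(x)=\sum_{t=1}^T\left\{\frac{(\bar Y_t-x_t)^2}{2r_t}+\frac{(x_t-\beta x_{t-1})^2}{2q}\right\},\qquad x_0=\mu_0.$$

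This quadratic has Hessian $\Lambda$, and $s=-\nabla Q(\mu)$. Hence $s$ is conditionally $\mathcal N(0,\Lambda)$, which proves the claim.

Since $\Lambda^{-1}\preceq R$, we obtain

$$\mathbb E\big[(c^\top\Lambda^{-1}s)^2\mid R\big]=c^\top\Lambda^{-1}c\le A_T,\qquad |c^\top\Lambda^{-1}u|\le(r_1A_T)^{1/2}.$$

As $e_0=O_P(1)$, conditional Chebyshev gives $c^\top e=o_P(\sqrt T)$. $\square$

### B.2 Proof of Proposition 5.2

*Proof.* **Step 1: Construction.** Take $n_t=2$, $\sigma_d=q_d=1$, $\beta_0=0$ and $\beta_1=\beta\in(0,1/2]$. Start the states and the filters at zero. Let $\varepsilon_{d,t}=\sqrt{r_{d,t}}\,U_{d,t}$, where the $U_{d,t}$ are independent fair signs, independent of the innovations. Set

$$\pi_t=\tfrac12(1+a_th_{t-1}),\qquad a_t=\tfrac12t^{-1/4},\qquad h_t=\sin\bar Y_{1,t},\qquad h_0=0.$$

Assumptions 2.1–2.3 hold with bounded sampling errors, and $r_{d,t}\to1$.

In arm 0 we have $g_t=0$, so the summed error is $O_P(\sqrt T)$. In arm 1 we have $1/v_t=1+b^2+a_th_{t-1}$. Dividing (11) by $v_t$ and summing gives

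$$(1+b^2)\sum_{t=1}^Te_t+W_T=O_P(\sqrt T),\qquad W_T=\sum_{t=1}^Ta_th_{t-1}e_t.$$

Tightness would therefore force $W_T=O_P(\sqrt T)$.

**Step 2: The bias.** Work in arm 1. Write $X\approx X'$ when $\|X-X'\|_2\le C(\beta+t^{-1/4})$, with $C$ independent of $\beta$, $t$ and $T$. The $L^2$ bounds of Section 4.1 are uniform for $\beta\le1/2$, so $\|g_t\|_2\le C\beta$. Also $|v_t-\frac12|+|r_t-1|\le C(\beta+t^{-1/4})$ pointwise. Equations (11), (9) and (1) now give, in turn,

$$e_t\approx\tfrac12(U_t-\eta_t),\qquad \lambda_t=\eta_t+e_t-\beta e_{t-1}\approx\tfrac12(U_t+\eta_t),\qquad h_t\approx\sin(U_t+\eta_t).$$

Since $\mathbb E[h_{t-1}\zeta_t]=0$, equation (11) yields, for $2\le t<T$,

$$\begin{aligned}
\beta^{-1}\mathbb E[h_{t-1}e_t]&=\mathbb E\big[h_{t-1}v_t(\lambda_{t+1}-\lambda_t-be_t+be_{t-1})\big]\\
&\approx\tfrac14\,\mathbb E\big[(U_{t-1}-\eta_{t-1})\sin(U_{t-1}+\eta_{t-1})\big]\\
&=\tfrac14\exp(-\tfrac12)(\sin1-\cos1)>0.
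\end{aligned}$$

The terms $\lambda_{t+1}$, $\lambda_t$ and $e_t$ drop out because their approximations are centered and independent of $(U_{t-1},\eta_{t-1})$.

Fix $\beta$ small enough that $\mathbb E[h_{t-1}e_t]$ is bounded below by a positive constant for all sufficiently large $t<T$. Then $\liminf_T T^{-3/4}\,\mathbb EW_T>0$. The variables $T^{-3/4}W_T$ are bounded in $L^2$, hence uniformly integrable, so they cannot tend to zero in probability. This rules out $W_T=O_P(\sqrt T)$. $\square$
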